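# A Short Proof of Consistency of the Test-based Criterion in High-dimensional Two-Group Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the test-based criterion for choosing variables that discriminate between two normal populations with a common covariance matrix. Fujikoshi and Sakurai proved its consistency when $p/n\to c\in(0,1)$, the two samples have comparable sizes, and the threshold is of order $n^r$ with $0<r<1$. In their setting the number of true variables and the Mahalanobis distance are bounded, and the contribution of each true variable stays away from zero. We give a short, self-contained proof. It rests on one regression identity and uses no Wishart theory, noncentral distributions or higher moments. It also yields an explicit bound on the probability of a wrong selection whenever $p\le n-3$.

*AMS 2000 subject classification*: primary 62H30; secondary 62H12

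*Key Words and Phrases*: Consistency, Discriminant analysis, Finite-sample bound, Kick-one-out method, Selection of variables.

## 1. Introduction

This note deals with recovering the nonzero coefficients of the linear discriminant function of two normal populations. Minimizing AIC or BIC requires a search over all subsets of the $p$ variables. A cheaper rule deletes one variable at a time, and retains it if the likelihood ratio statistic for its deletion exceeds a threshold $d$. Nishii et al. (1988) used this rule with $p$ fixed. Fujikoshi and Sakurai (2018), cited below as FS, called it the test-based criterion and proved its consistency when $p$ is proportional to the sample size $n$. It is now also known as the kick-one-out method. For several groups, see Oda et al. (2020). For further developments, including multivariate regression, see Fujikoshi (2022) and Bai et al. (2023). Our detailed comparisons are with the 2018 report only, and the journal version (Fujikoshi and Sakurai 2019) may differ from it.

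The proof of the main theorem of FS, their Theorem 3.1, has three parts. It quotes the joint distribution of two nested Mahalanobis distances in terms of central and noncentral chi-square variates. It finds the limit of a random noncentrality parameter. Finally, it bounds false selections by moments of order $2\ell$, where $\ell$ depends on the growth of $d$, using a further theorem of Fujikoshi et al. (2010).

We replace these parts by one identity, proved directly, for the change in the sample Mahalanobis distance when a variable is added. The identity writes the test as a comparison of signal plus noise with a threshold. Its expectation telescopes, and this controls the signal. A one-line estimate controls the noise, for true and redundant variables alike.

The ingredients are classical. The identity is the analysis of covariance form of Rao's test for additional information (see Cochran and Bliss 1948, Rao 1973), and corresponds to the one-variable case of the distributional result quoted in FS. Adding variables successively is the step-down idea of Roy (1958). The resulting expectation is the known mean of Hotelling's statistic, and the noise estimate is a standard Chernoff-type bound for Student's $t$. Our contribution is to show that these elementary facts suffice, and to derive finite-sample bounds from them.

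Section 2 fixes the notation, and Section 3 states the results. Section 4 uses examples to explain how the assumptions must be read, and Section 5 concludes. The proofs are collected in the Appendix. Its first two parts contain the whole proof of the main theorem.

## 2. Test-based Criterion

Take independent samples of sizes $n_1$ and $n_2$ from $\mathrm N_p(\boldsymbol\mu^{(1)},\boldsymbol\Sigma)$ and $\mathrm N_p(\boldsymbol\mu^{(2)},\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is positive definite. Put $n=n_1+n_2$, $g=\sqrt{n_1n_2/n}$ and $\omega=\{1,\dots,p\}$. The discriminant coefficients and the set of true variables are

$$
\boldsymbol\beta=\boldsymbol\Sigma^{-1}(\boldsymbol\mu^{(1)}-\boldsymbol\mu^{(2)}),\qquad j_*=\{i\in\omega:\beta_i\ne0\}.
$$

Let $\bar{\boldsymbol y}^{(1)},\bar{\boldsymbol y}^{(2)}$ be the sample means and $\mathbf S$ the pooled covariance matrix. We suppose that $p\le n-2$, so that $\mathbf S$ is almost surely nonsingular. The squared Mahalanobis distances are

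$$
\Delta^2=(\boldsymbol\mu^{(1)}-\boldsymbol\mu^{(2)})'\boldsymbol\Sigma^{-1}(\boldsymbol\mu^{(1)}-\boldsymbol\mu^{(2)}),\qquad
D^2=(\bar{\boldsymbol y}^{(1)}-\bar{\boldsymbol y}^{(2)})'\mathbf S^{-1}(\bar{\boldsymbol y}^{(1)}-\bar{\boldsymbol y}^{(2)}).
$$

For a set $j\subseteq\omega$ with $p_j$ elements, $\Delta_j^2$ and $D_j^2$ are computed from the variables in $j$ alone. Both are zero if $j$ is empty. We write $p_*=p_{j_*}$ and $(-i)=\omega\setminus\{i\}$. For $d>0$ the criterion is

$$
\mathrm{TC}_d=\{i\in\omega:\mathrm T_{d,i}>0\},\qquad
\mathrm T_{d,i}=n\log\left\{1+\frac{g^2(D^2-D_{(-i)}^2)}{n-2+g^2D_{(-i)}^2}\right\}-d .
$$

It is convenient to put

$$
H_j=1+\frac{g^2D_j^2}{n-2},\qquad t=e^{d/n}-1,\qquad m=n-p-1 .
$$

Then

$$
i\in \mathrm{TC}_d\iff H_\omega-H_{(-i)}>tH_{(-i)}. \tag{2.1}
$$

The contribution of the $i$th variable is the number $\delta_i\ge0$ given by

$$
\delta_i^2=\Delta^2-\Delta_{(-i)}^2=\beta_i^2/(\boldsymbol\Sigma^{-1})_{ii}. \tag{2.2}
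$$

The second equality is recalled in the Appendix. Thus $\delta_i>0$ exactly when $i\in j_*$. We write $\delta_*=\min_{i\in j_*}\delta_i$.

## 3. Consistency of $\mathrm{TC}_d$ under a High-dimensional Framework

The parameters and the threshold may depend on $n$. The criterion is called consistent if $P(\mathrm{TC}_d=j_*)\to1$. The assumptions on the model are as follows.

**A1**: The model of Section 2 holds, and $j_*$ is not empty.

**A2**: $n\to\infty$, $p/n\to c\in(0,1)$, and $n_i/n\to k_i>0$ for $i=1,2$.

**A3**: $p_*$ and $\Delta^2$ are bounded, and $\delta_*$ is bounded away from zero.

The assumptions on the threshold are as follows.

**B1**: $d/n\to0$.

**B2**: $h=d/n-1/(n-p-3)$ is positive and of exact order $n^{-a}$, for some $0<a<1$.

These are the assumptions of FS, with three conventions of their proof made explicit: $c<1$, the order in B2 is exact, and the contributions of the true variables do not vanish in the limit. Section 4 shows that the theorem is false if any one of these conventions is simply dropped.

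The argument runs as follows. We show that

$$
i\in\mathrm{TC}_d\iff|\lambda_i+Z_i|>\sqrt{tU_i},\qquad \lambda_i=\frac{g\delta_i}{\sqrt{H_{(-i)}}}, \tag{3.1}
$$

where, for each $i$, the variables $Z_i\sim\mathrm N(0,1)$, $U_i\sim\chi^2_m$ and $H_{(-i)}$ are independent. An error therefore requires either a large noise $Z_i$, or a small signal $\lambda_i$ at a true variable. These two possibilities give the two terms of the following bound.

**Theorem 3.1.** *Under* A1, *for all $p\le n-3$ and $d>0$,*

$$
P(\mathrm{TC}_d\ne j_*)\le p\,e^{-md/(2n)}+8\,(e^{d/n}-1)\left(\frac n{g^2}+\Delta^2\right)\sum_{i\in j_*}\frac1{\delta_i^2}. \tag{3.2}
$$

*In particular, $\mathrm{TC}_d$ is consistent under* A1, A2, A3, B1 *and* B2.

The last assertion is Theorem 3.1 of FS. Assumption B2 serves only to make the first term of (3.2) vanish. It can therefore be weakened to $d\ge\kappa\log n$ with a constant $\kappa>2/(1-c)$.

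FS also study a growing set of true variables. For this case we leave $p_*$ unrestricted and replace A3 by the following two assumptions.

**A4**: $\Delta^2/p$ is bounded.

**A5**: $\delta_*^2/p^b$ is bounded away from zero, for some $0<b<1$.

**Theorem 3.2.** *Under* A1, A2, A4, A5, B1 *and* B2, *the criterion $\mathrm{TC}_d$ is consistent provided that $1-a<b$.*

For $d=n^r$ the condition reads $r<b$. Theorem 3.2 of FS is printed with the conditions $a<b$ and $3/4<b$, and they conjecture that $3/4$ can be lowered to $1/2$. Example 4 below shows that the condition $a<b$ needs correction. Once it is replaced by $1-a<b$, the restriction $3/4<b$ can be omitted altogether.

The large-sample result of FS also follows from (3.2).

**Theorem 3.3.** *Assume* A1, *with $p$ and the population parameters fixed. If $n\to\infty$, $n_i/n\to k_i>0$ $(i=1,2)$, $d\to\infty$ and $d/n\to0$, then $\mathrm{TC}_d$ is consistent.*

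## 4. Study of the Assumptions

The examples use (3.1) and the fact that $tU_i=(md/n)\{1+o_p(1)\}$ when $m\to\infty$ and $d/n\to0$. The first three concern the conventions in A2, B2 and A3.

**Example 1.** If $c>1$, then $\mathbf S$ is eventually singular and the criterion is undefined. For $c=1$, take $n-p-3=\lfloor\sqrt n\rfloor$ and $d=2n/\lfloor\sqrt n\rfloor$. Then B1 and B2 hold with $a=1/2$, but $md/n\to2$. A given redundant variable is selected with limiting probability $P(\chi_1^2>2)>0$.

**Example 2.** Let $c<1$ and $d=2/(1-c)$. Then $h$ is eventually positive and of order $1/n$, so it is bounded above by a multiple of $n^{-a}$. Again $md/n\to2$, and consistency fails as in Example 1. Hence an upper bound on $h$ is not enough in B2.

**Example 3.** Let $\boldsymbol\Sigma=\mathbf I_p$, $\boldsymbol\beta=(1,1/n,0,\dots,0)'$ and $d=\sqrt n$, and assume A2. Both $p_*$ and $\Delta^2$ are bounded. However, $\lambda_2\le g/n\to0$, while $tU_2\to\infty$ in probability. The second variable is missed with probability tending to one.

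**Example 4.** Assume A2, and let $a,b>0$ with $a+b<1$. Take

$$
d=n^{1-a},\qquad \boldsymbol\beta=p^{b/2}\mathbf 1_p,\qquad \boldsymbol\Sigma^{-1}=(1-\rho)\mathbf I_p+\rho\mathbf 1_p\mathbf 1_p',\qquad \rho=p^{b-1}.
$$

Then $p_*=p$, $\delta_i^2=p^b$, $\Delta^2=p^{1+b}/(1-\rho+p^b)\sim p$ and $\Delta_{(-i)}^2\sim p$.

Fix $i$, and consider the population discriminant function of the variables in $(-i)$ as a single variable. Its squared sample distance is $\Delta_{(-i)}^2\{1+o_p(1)\}$, and by the Cauchy–Schwarz inequality $D_{(-i)}^2$ is at least as large. Hence $\lambda_i^2=O_p(n^b)$, whereas $tU_i$ is of the larger order $n^{1-a}$. The $i$th variable is missed with probability tending to one. The choice $a=1/10$, $b=4/5$ satisfies both $a<b$ and $3/4<b$.

## 5. Concluding Remarks

The consistency theorem of Fujikoshi and Sakurai follows from one regression identity, a normal tail bound and Markov's inequality for a first moment. The argument is the same for every threshold, and no limit is taken until (3.2) has been established. That bound displays the roles of the two conditions on $d$: B2 suppresses the noise, and B1 keeps the threshold below the signal. We have not tried to optimize the constants. The proof uses normality and the nonsingularity of $\mathbf S$, so it does not cover the ridge-type criterion that FS examine numerically.

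## Appendix: Proofs of Theorems 3.1, 3.2 and 3.3

### A.1. Preliminary Lemma

Let $\mathbf A$ be a positive definite matrix and $\boldsymbol v$ a vector, both indexed by $j\cup\{i\}$ with $i\notin j$. Completing the square gives

$$
\boldsymbol v'\mathbf A^{-1}\boldsymbol v-\boldsymbol v_j'\mathbf A_{jj}^{-1}\boldsymbol v_j
=\frac{(v_i-\mathbf A_{ij}\mathbf A_{jj}^{-1}\boldsymbol v_j)^2}{A_{ii}-\mathbf A_{ij}\mathbf A_{jj}^{-1}\mathbf A_{ji}}. \tag{A.1}
$$

Terms involving an empty $j$ are zero. By the formula for a partitioned inverse, the right side equals $(\mathbf A^{-1}\boldsymbol v)_i^2/(\mathbf A^{-1})_{ii}$, which gives (2.2).

**Lemma A.1.** *Let $j\subset\omega$, $i\in\omega\setminus j$ and $\delta=(\Delta_{j\cup\{i\}}^2-\Delta_j^2)^{1/2}$. Then*

$$
H_{j\cup\{i\}}=H_j+\frac{(g\delta+Z\sqrt{H_j})^2}{U}, \tag{A.2}
$$

*where $Z\sim\mathrm N(0,1)$, $U\sim\chi^2_{n-2-p_j}$ and $H_j$ are independent. Consequently, for every $j\subseteq\omega$ with $p_j\le n-4$,*

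$$
(n-3-p_j)\,\mathrm E(H_j)=n-3+g^2\Delta_j^2. \tag{A.3}
$$

*Proof.* Let $\mathbf Y$ be the $n\times p$ data matrix, $\boldsymbol Y_i$ its $i$th column, and $\mathbf Y_j$ the submatrix with columns in $j$. Let $\boldsymbol z\in\mathbb R^n$ have entries $g/n_1$ on the first sample and $-g/n_2$ on the second. It is a unit vector orthogonal to $\mathbf 1=(1,\dots,1)'$. Let $\mathbf Q$ be the orthogonal projection onto $\{\mathbf 1,\boldsymbol z\}^\perp$, and put

$$
\boldsymbol x=\mathbf Y'\boldsymbol z=g(\bar{\boldsymbol y}^{(1)}-\bar{\boldsymbol y}^{(2)}),\qquad \mathbf W=\mathbf Y'\mathbf Q\mathbf Y=(n-2)\mathbf S .
$$

Then $H_j=1+\boldsymbol x_j'\mathbf W_{jj}^{-1}\boldsymbol x_j$. Applying (A.1) to $\mathbf W$ and $\boldsymbol x$ gives

$$
H_{j\cup\{i\}}-H_j=\frac{(\boldsymbol u'\boldsymbol Y_i)^2}{\|\boldsymbol\Pi\boldsymbol Y_i\|^2}, \tag{A.4}
$$

where

$$
\boldsymbol u=\boldsymbol z-\mathbf Q\mathbf Y_j\mathbf W_{jj}^{-1}\boldsymbol x_j,\qquad
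\boldsymbol\Pi=\mathbf Q-\mathbf Q\mathbf Y_j\mathbf W_{jj}^{-1}\mathbf Y_j'\mathbf Q .
$$

Here $\boldsymbol\Pi$ is the orthogonal projection of rank $n-2-p_j$ that annihilates $\mathbf 1$, $\boldsymbol z$ and the columns of $\mathbf Y_j$. Direct multiplication gives

$$
\boldsymbol u'\mathbf 1=0,\qquad \boldsymbol u'\mathbf Y_j=\mathbf 0',\qquad \boldsymbol u'\boldsymbol z=1,\qquad \|\boldsymbol u\|^2=H_j,\qquad \boldsymbol\Pi\boldsymbol u=\mathbf 0 .
$$

Now put $\boldsymbol\gamma=\boldsymbol\Sigma_{jj}^{-1}\boldsymbol\Sigma_{ji}$. For an observation $\boldsymbol y$ from either population, the residual $y_i-\boldsymbol\gamma'\boldsymbol y_j$ is normal and independent of $\boldsymbol y_j$, with variance $\sigma^2=\Sigma_{ii}-\boldsymbol\Sigma_{ij}\boldsymbol\gamma>0$. By (A.1) applied to $\boldsymbol\Sigma$ and $\boldsymbol\mu^{(1)}-\boldsymbol\mu^{(2)}$, the difference of its two means is $\sigma\delta$, for a suitable choice of the sign of $\sigma$. The two values taken by the entries of $g\boldsymbol z$ differ by one. Hence, for some constant $\alpha$,

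$$
\boldsymbol Y_i=\alpha\mathbf 1+\mathbf Y_j\boldsymbol\gamma+\sigma(g\delta\boldsymbol z+\boldsymbol\varepsilon),
$$

where $\boldsymbol\varepsilon\sim\mathrm N_n(\mathbf 0,\mathbf I_n)$ is independent of $\mathbf Y_j$.

Substitution in (A.4) gives (A.2), with $Z=\boldsymbol u'\boldsymbol\varepsilon/\|\boldsymbol u\|$ and $U=\|\boldsymbol\Pi\boldsymbol\varepsilon\|^2$. Given $\mathbf Y_j$, these are independent $\mathrm N(0,1)$ and $\chi^2_{n-2-p_j}$ variates, because $\boldsymbol\Pi\boldsymbol u=\mathbf 0$. This conditional law does not depend on $\mathbf Y_j$, so $(Z,U)$ is independent of $H_j$.

Finally, for $p_j\le n-5$, take expectations in (A.2). Since $\mathrm E(1/U)=1/(n-4-p_j)$, we obtain

$$
(n-4-p_j)\,\mathrm E(H_{j\cup\{i\}})=(n-3-p_j)\,\mathrm E(H_j)+g^2(\Delta_{j\cup\{i\}}^2-\Delta_j^2).
$$

Starting from $H_\emptyset=1$, this telescopes to (A.3). $\square$

### A.2. Proof of Theorem 3.1

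Inserting (A.2) with $j=(-i)$ into (2.1) gives (3.1). Suppose that $|Z_i|\le\sqrt{tU_i}$. If $i\notin j_*$, then $\lambda_i=0$ and $i$ is not selected. If $i\in j_*$, then $i$ is selected as soon as $\lambda_i>2\sqrt{tU_i}$. Therefore

$$
\{\mathrm{TC}_d\ne j_*\}\subseteq\bigcup_{i\in\omega}\{Z_i^2>tU_i\}\ \cup\ \bigcup_{i\in j_*}\{4tU_iH_{(-i)}\ge g^2\delta_i^2\}. \tag{A.5}
$$

For the first union, condition on $U_i$ and use the normal tail bound $P(|Z_i|>s)\le e^{-s^2/2}$, $s\ge0$. This gives

$$
P(Z_i^2>tU_i)\le\mathrm E(e^{-tU_i/2})=(1+t)^{-m/2}=e^{-md/(2n)}. \tag{A.6}
$$

For the second union, independence, (A.3) and $m\ge2$ give

$$
\mathrm E(U_iH_{(-i)})=\frac m{m-1}\,(n-3+g^2\Delta_{(-i)}^2)\le2(n+g^2\Delta^2).
$$

By Markov's inequality, the $i$th event of that union has probability at most $8t(n/g^2+\Delta^2)/\delta_i^2$. Summing these bounds proves (3.2).

Under A2 and B2, we have $m/n\to1-c>0$ and eventually $d>nh$, where $nh$ is of order $n^{1-a}$. So the first term of (3.2) tends to zero. Under A2 and A3, the second term is $O(e^{d/n}-1)$, since $n/g^2\to1/(k_1k_2)$. It tends to zero by B1. $\square$

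### A.3. Proof of Theorem 3.2

Take $n$ so large that $m\ge3$. By (A.2), $H_{(-i)}\le H_\omega$ for every $i$. Hence the second union in (A.5) is contained in

$$
\bigcup_{i\in j_*}\{U_i>4m\}\ \cup\ \{16\,t\,mH_\omega\ge g^2\delta_*^2\}.
$$

We have $P(U_i>4m)\le e^{-m}\,\mathrm E(e^{U_i/4})=e^{-m}2^{m/2}\le e^{-m/2}$. Also $m\,\mathrm E(H_\omega)\le3(n+g^2\Delta^2)$ by (A.3). Markov's inequality and (A.6) now give

$$
P(\mathrm{TC}_d\ne j_*)\le p\,e^{-md/(2n)}+p\,e^{-m/2}+\frac{48\,t}{\delta_*^2}\left(\frac n{g^2}+\Delta^2\right).
$$

The first two terms tend to zero by A2 and B2. These assumptions also give $t=O(n^{-a})$. By A4 and A5, the last term is therefore $O(n^{1-a-b})$, which tends to zero. $\square$

### A.4. Proof of Theorem 3.3

In (3.2), the quantities $p$, $\Delta$ and $\delta_i$ are fixed, $m/n\to1$, and $n/g^2$ is bounded. The first term tends to zero because $d\to\infty$, and the second because $d/n\to0$. $\square$
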